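\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hb}{\widehat\beta}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\plim}{plim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Universal SLOPE: A Single Sorted Penalty Attains the Oracle Risk in Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
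SLOPE adapts to unknown sparsity by penalizing the sorted magnitudes of the fitted coefficients. When the estimation error is comparable to the noise energy, however, its best weights depend on the unknown signal, and even those weights generally miss the Bayes risk. We construct one explicit non-convex sorted penalty that has neither defect. Up to a quadratic term, it is the log-Laplace transform of a sorted $\ell_1$ norm with Gaussian weights, and it uses no knowledge of the signal or the noise level. Under Gaussian designs we prove a finite-sample oracle inequality with leading constant one. For every signal of bounded signal-to-noise ratio, the global minimizer matches an oracle that is told the noise level and all the coefficient magnitudes, up to a vanishing inflation of the noise and a vanishing fraction of the noise energy. The dimension need only satisfy $\log p=o(n)$. In the same sense, the estimator is simultaneously Bayes optimal for all symmetric priors and minimax over all symmetric parameter sets, also where approximate message passing is suboptimal. The theorem holds for general compact symmetry groups and so covers grouped and matrix signals. We make no claim of efficient computation.
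\end{abstract}

\section{Introduction}

Suppose that a response $y\in\R^n$ is generated by the linear model
\begin{equation}\label{eq:model}
y=X\beta+w,
\end{equation}
in which the design $X\in\R^{n\times p}$ is observed, while the signal $\beta\in\R^p$ and the variance $\sigma^2$ of the noise $w$ are unknown. SLOPE \cite{slope} estimates $\beta$ by minimizing
\[
\tfrac12\|y-Xb\|^2+J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},
\]
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$ and $\lambda_1\ge\dots\ge\lambda_p\ge0$. Sorting makes the method adaptive. With Benjamini--Hochberg weights, one penalty is asymptotically minimax over $k$-sparse vectors for all $k$ with $k/p\to0$ and $k\log p/n\to0$ \cite{SC}; see also \cite{BLT}.

Bu, Klusowski, Rush and Su \cite{BKRS} used approximate message passing (AMP) to find the exact error of SLOPE when $n/p\to\delta$. They proposed using their formula to choose the best $\lambda$, and asked for a theory in which $p$ may grow faster than $n$. What is known about the first question falls well short of adaptive optimality. The best weights, described by Hu and Lu \cite{HL}, depend on the distribution of the signal. Celentano and Montanari \cite{CM} showed that convex penalties face a barrier which lies above the Bayes risk unless a Gaussian smoothing of that distribution is log-concave; see \cite{TYR} for other designs. In the so-called hard phase, even AMP with the true prior misses the Bayes risk \cite{BKMMZ}.

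We ask how much adaptivity a sorted penalty can have. Let $Z\sim\N(0,I_p)$, write $\lambda(Z)=(|Z|_{(1)},\dots,|Z|_{(p)})$, and set
\begin{equation}\label{eq:pen}
\Omega(\theta)=\log\E\exp\{J_{\lambda(Z)}(\theta)\}-\tfrac12\|\theta\|^2 .
\end{equation}
We call
\begin{equation}\label{eq:est}
\hb\in\argmin_{\|b\|<\|y\|}\Big\{\frac{\sqrt n\,\|y-Xb\|}{\tau_b}+n\log\tau_b+\Omega\Big(\frac b{\tau_b}\Big)+\frac\ve2\Big\|\frac b{\tau_b}\Big\|^2\Big\},\qquad \tau_b^2=\frac{\|y\|^2-\|b\|^2}{n},
\end{equation}
a \emph{universal SLOPE} estimate. The last term only breaks near-ties, and $\ve$ can be taken to be a fixed power of $\log p/n$. Nothing is left to tune.

\textbf{Main contributions.} Let $\Risk(\beta,\sigma^2)$ be the smallest risk at $\beta$ of any estimator that is equivariant under signed permutations of the columns of $X$. The competitor may be designed for this particular $\beta$ and $\sigma$. The class contains SLOPE with any weights and the posterior mean for any symmetric i.i.d.\ prior. For Gaussian designs with $\log p=o(n)$ and $\|\beta\|^2=O(n\sigma^2)$, Theorem~\ref{thm:main} gives
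\[
\E\|\hb-\beta\|^2\le\Risk\big(\beta,(1+o(1))\sigma^2\big)+o(n\sigma^2),
\]
uniformly in $\beta$. In the proportional regime, \eqref{eq:est} therefore attains the minimum mean squared error for every symmetric prior, away from phase transitions and including the hard phase. When $p\gg n$, it recovers sparse signals with equal magnitudes down to the information-theoretic sample size. The same construction works for other compact groups of symmetries.

Sorted non-convex penalties were introduced by Feng and Zhang \cite{FZ}, who proved rates of convergence. For a \emph{known} prior, Advani and Ganguli \cite{AG} derived a penalty whose AMP iteration is that of Bayesian inference, and \cite{CFLM} proved that the TAP free energy has a Bayes optimal local minimizer. Stationary points of non-convex costs are studied in \cite{LAP}. Adaptation to an unknown prior is well understood in the sequence model \cite{JZ,GR}. In regression it has been approached by estimating the prior \cite{FGSW} or by penalizing a code length \cite{ZBD,JP}. We know of no earlier explicit, prior-free criterion whose minimizer has been shown to attain the oracle risk.

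The proof uses several known ideas. The quantity $e^{\Omega(\theta)}$ is the Shtarkov integral \cite{Sht} of the orbit of $\theta$, and Mourtada \cite{Mou} identified such integrals with the Wills functional. We bound the cost from below by combining the coding argument of \cite{BC} with Gordon's inequality \cite{Gor}, in the exponential form used by Stojnic \cite{Sto}. We also need the replica formula of \cite{RP,BKMMZ} for a non-product prior in arbitrary dimension. We prove it by adding one row at a time, as in \cite{RP}, along an adaptive path, as in \cite{BM}. The main new steps are a low-cost point built by converting rows of the design into a Gaussian sequence observation, and a comparison between models that locates every minimizer.

\textbf{Paper outline.} Section~\ref{sec:dev} defines the estimator for a general group, and Section~\ref{sec:res} states the results. Section~\ref{sec:proof} reduces them to a technical lemma with three conditions. Section~\ref{sec:se} develops the necessary information theory, and Section~\ref{sec:ver} verifies the conditions. Section~\ref{sec:disc} discusses what remains open.

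\section{Development of the Estimator}\label{sec:dev}

Let $\G$ be a closed subgroup of the orthogonal group of $\R^p$, and define
\[
h_\theta(z)=\max_{g\in\G}z^\top g\theta,\qquad \Lambda(\theta)=\log\E e^{h_\theta(Z)},\qquad \Omega(\theta)=\Lambda(\theta)-\tfrac12\|\theta\|^2\ge0 .
\]
From now on $\hb$ is given by \eqref{eq:est} with this $\Omega$. Signed permutations give \eqref{eq:pen}. The price of not knowing the orbit of $\beta$ is measured by
\[
\Comp(r)=\log\E\sup_{\Lambda(\theta)\le r}\exp\{\theta^\top Z-\Lambda(\theta)\}.
\]

\textbf{Assumptions.} For a constant $K\ge1$, we require the following.
\begin{itemize}
\item[\textbf{(A1)}] The entries of $X$ are independent $\N(0,1/n)$ variables.
\item[\textbf{(A2)}] The signal is a fixed vector with $\|\beta\|^2\le Kn\sigma^2$.
\item[\textbf{(A3)}] The noise $w\sim\N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$.
\item[\textbf{(A4)}] $n^{-1/2500}\le\ve\le1/(2K+2)$.
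\item[\textbf{(A5)}] $\Comp(3n/\ve^2)\le K\ve^2n$.
\end{itemize}
Constants $C$, and those in $O(\cdot)$, depend only on $K$. They never depend on $p$ or $\G$. The next result, proved in Appendix~\ref{app:comp}, shows that (A5) is mild.

\begin{proposition}\label{prop:comp}
Let $p\ge3$ and let $\G$ consist of (a) signed permutations, (b) permutations, (c) permutations of equal blocks together with orthogonal maps of each block, or (d) left and right orthogonal maps of a matrix with $p$ entries. Then $\Comp(r)\le C_0\sqrt{r\log p}$ for $r\ge\log p$, where $C_0$ is universal.
\end{proposition}

For these groups and $K\ge2C_0$, both (A4) and (A5) hold whenever
\begin{equation}\label{eq:eps}
(\log p/n)^{1/2500}\le\ve\le1/(2K+2).
\end{equation}

\textbf{Relation to SLOPE.} For signed permutations, write $\theta^\downarrow$ for the vector of sorted magnitudes and $\phi$ for the density of $Z$. Then
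\[
e^{\Omega(\theta)}=\int\max_{g\in\G}\phi(z-g\theta)\,dz=2^pp!\;\PP\big(\theta^\downarrow+Z\in\{z_1\ge\dots\ge z_p\ge0\}\big).
\]
By Pr\'ekopa's theorem, $\Omega$ is concave in $\theta^\downarrow$. It is thus a lower envelope of functions $J_\lambda+\text{const}$, with weights that need not be monotone. At the origin the weights are $\E|Z|_{(i)}$, essentially the Benjamini--Hochberg weights at level one. Along each ray, $\Omega$ levels off at the logarithm of the size of the orbit.

\subsection{The Oracle and Its State Evolution}

Let $\pi$ be the law of $g\beta$ for Haar distributed $g\in\G$. We write $\Risk(\beta,t)$ for the Bayes risk in \eqref{eq:model} under squared loss, prior $\pi$ and noise variance $t$. It is non-decreasing in $t$. An estimator $T$ is equivariant if $T(Xg^{-1},y)=gT(X,y)$ for all $g\in\G$. Such an estimator has constant risk on the orbit, and the posterior mean under $\pi$ is equivariant. So $\Risk(\beta,t)$ is also the least risk at $\beta$ of an equivariant estimator.

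Consider next the sequence model $v=\gamma\beta+\sqrt\gamma Z$ with $\beta\sim\pi$ and precision $\gamma$. Let $I(\gamma)$ be its mutual information and $\mmse(\gamma)=\E\|\beta-\E[\beta|v]\|^2$. Define
\[
\Phi_t(\gamma)=\frac{I(\gamma)}n+\frac{t\gamma+1-\log\gamma}2,\qquad H(t)=\min_{\gamma>0}\Phi_t(\gamma).
\]
Since $I'=\mmse/2$ \cite{GSV}, every minimizer solves the state evolution equation
\begin{equation}\label{eq:se}
1/\gamma=t+\mmse(\gamma)/n .
\end{equation}
The function $H$ is concave, and $\gamma/2$ is a supergradient at $t$ for each minimizer $\gamma$ of $\Phi_t$.

\section{Characterization of Universal SLOPE}\label{sec:res}

Throughout, put $\tau_0^2=\sigma^2+\|\beta\|^2/n$ and $u=\ve\tau_0^2$. Note that $u\le\sigma^2/2$.

\subsection{Universal SLOPE Matches the Oracle}

\begin{theorem}\label{thm:main}
Under \textbf{(A1)}--\textbf{(A5)}, the minimum in \eqref{eq:est} is almost surely attained. With probability at least $1-C\ve$, every minimizer satisfies
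\[
\|\hb-\beta\|^2\le\Risk(\beta,\sigma^2+2u)+C\ve n\sigma^2 .
\]
The same bound holds for $\E\|\hb-\beta\|^2$.
\end{theorem}

Because $\Risk$ is monotone and at most $\|\beta\|^2$, the inflation of the noise costs only $O(\ve n\sigma^2)$ on average over noise variances in $[\sigma^2,2\sigma^2]$. It matters only near a jump of the oracle risk.

\begin{corollary}\label{cor:adapt}
Assume \textbf{(A1)} and \textbf{(A3)}--\textbf{(A5)}. Let $\sigma_+^2=(1+2(K+1)\ve)\sigma^2$ and $\mathcal B=\{\|\beta\|^2\le Kn\sigma^2\}$. For every $\G$-invariant prior on $\mathcal B$, the average risk of $\hb$ is at most the Bayes risk at noise variance $\sigma_+^2$ plus $C\ve n\sigma^2$. For every $\G$-invariant subset of $\mathcal B$, its maximum risk is at most the minimax risk at noise variance $\sigma_+^2$ plus $C\ve n\sigma^2$.
\end{corollary}

\begin{proof}
Under an invariant prior, $\beta$ is uniform given its orbit, and revealing the orbit can only lower the Bayes risk. The minimax risk over an invariant set is at least the Bayes risk on any orbit that it contains.
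\end{proof}

\subsection{Exact Characterization of the Risk}

\begin{theorem}\label{thm:se}
Assume \textbf{(A1)}--\textbf{(A5)}. Let $\gamma_-$ minimize $\Phi_{\sigma^2-u}$ and let $\gamma_+$ minimize $\Phi_{\sigma^2+2u}$. Then
\[
\Risk(\beta,\sigma^2)\ge\mmse(\gamma_-)-C\ve n\sigma^2,\qquad \|\hb-\beta\|^2\le\mmse(\gamma_+)+C\ve n\sigma^2,
\]
the second with probability at least $1-C\ve$.
\end{theorem}

Among the solutions of \eqref{eq:se}, the estimator thus selects the global minimizer of the potential. Here are two consequences, proved in Appendix~\ref{app:cor}. In both, $\ve\to0$ subject to \eqref{eq:eps}.

\begin{corollary}\label{cor:iid}
Let $n/p\to\delta\in(0,\infty)$ with $\sigma$ fixed, and let $\beta$ have i.i.d.\ entries distributed as $B$, where $\E B^2<\infty$. Take $\G$ to be the permutations, or the signed permutations if $B$ is symmetric. With $Z_1\sim\N(0,1)$, suppose that
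\[
\tau\mapsto\delta^{-1}I(B;B+\tau Z_1)+\sigma^2/(2\tau^2)+\log\tau
\]
has a unique minimizer $\tau_*$, as it does for all but countably many $\sigma$. Then
\[
\plim_p\|\hb-\beta\|^2/p=\delta(\tau_*^2-\sigma^2).
\]
\end{corollary}

This limit is the minimum mean squared error found in \cite{RP,BKMMZ} for a statistician who knows both $\sigma$ and the law of $B$.

\begin{corollary}\label{cor:sparse}
Take $\G$ to be the signed permutations, and let $\beta$ have $k$ non-zero entries of equal magnitude. Suppose $k\to\infty$, $k/p\to0$, $\|\beta\|^2/(n\sigma^2)\to\rho^2$ and $k\log(p/k)/n\to\kappa$, with $\rho,\kappa\in(0,\infty)$. If $2\kappa<\log(1+\rho^2)$, then $\|\hb-\beta\|/\|\beta\|\to0$ in probability. If $2\kappa>\log(1+\rho^2)$, then $\Risk(\beta,\sigma^2)/\|\beta\|^2\to1$.
\end{corollary}

This is the all-or-nothing threshold of \cite{RXZ}, reached here without knowing $k$, the magnitude or $\sigma$.

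\section{Proof for the Characterization of Universal SLOPE}\label{sec:proof}

By scaling we take $\sigma=1$, and we write $\rho^2=\|\beta\|^2/n$. Since $\|\hb\|\le\|y\|$, the bounds in both theorems are trivial unless $\ve$ is smaller than a constant depending on $K$. We assume that it is. By (A4), $n$ is then large.

For $\zeta>0$ define
\begin{equation}\label{eq:cost}
\C_\zeta(\theta)=\Big\|\frac{\sqrt{n+\|\theta\|^2}}{\zeta}\,y-\sqrt nX\theta\Big\|+n\log\zeta-\frac n2\log\Big(1+\frac{\|\theta\|^2}n\Big)+\Omega(\theta).
\end{equation}
The substitution $\theta=b/\tau_b$ turns \eqref{eq:est} into the minimization over $\R^p$ of $\C_{\hat\zeta}(\theta)+\ve\|\theta\|^2/2$, where $\hat\zeta=\|y\|/\sqrt n$. If $\theta$ does at least as well as $0$, then $\log(1+x^2)\le x$ gives
\[
\Omega(\theta)+\frac\ve2\|\theta\|^2\le n+\frac{\sqrt n\|\theta\|}2\le n+\frac n{4\ve}+\frac\ve4\|\theta\|^2 .
\]
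So minimizers exist, and they lie in the compact set $\Theta=\{\theta:\Lambda(\theta)\le3n/\ve^2\}$.

\subsection{Main Technical Lemma}

For $\theta\in\Theta$ put
\[
\tau(\theta)=\frac{\tau_0}{\sqrt{1+\|\theta\|^2/n}},\qquad b(\theta)=\tau(\theta)\theta,\qquad \widetilde\tau^2(\theta)=\tau_0^2-\frac{\beta^\top b(\theta)}n .
\]
Then $1/\tau\le C/\ve$ and $\widetilde\tau^2\ge\tau_0^2-\rho\tau_0\ge1/2$. Since $\|b\|^2/n=\tau_0^2-\tau^2$, we also have
\begin{equation}\label{eq:loss}
\frac{\|b(\theta)-\beta\|^2}n=2\widetilde\tau^2-\tau^2-1,\qquad \frac{\ve\|\theta\|^2}{2n}=\frac u{2\tau^2}-\frac\ve2 .
\end{equation}
Finally let $\bar\gamma=2\{H(1+2u)-H(1+u)\}/u$. By concavity and \eqref{eq:se}, $\bar\gamma\ge\gamma_+\ge1/(2+K)$.

\begin{lemma}\label{lem:tech}
Suppose that the following conditions hold.
\begin{itemize}
\item[(1)] $|\hat\zeta-\tau_0|\le\ve^3$.
\item[(2)] For all $\theta\in\Theta$, \ $\C_{\tau_0}(\theta)\ge n\{H(1+2u)-u/\widetilde\tau^2(\theta)\}-C\ve^2n$.
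\item[(3)] Some $\theta^\circ$ with $\|\theta^\circ\|^2\le Cn$ has \ $\C_{\tau_0}(\theta^\circ)+\frac\ve2\|\theta^\circ\|^2\le n\{H(1+u)-\ve/2\}+C\ve^2n$.
\end{itemize}
Then every minimizer in \eqref{eq:est} satisfies $\|\hb-\beta\|^2\le n(1/\bar\gamma-1)+C\ve n$.
\end{lemma}

\begin{proof}
By (1), $|\C_{\hat\zeta}-\C_{\tau_0}|\le C\ve^2n$ on $\Theta$ and at $\theta^\circ$. Compare a minimizer $\widehat\theta$ with $\theta^\circ$, using (2), (3) and \eqref{eq:loss}. With $\tau$ and $\widetilde\tau$ evaluated at $\widehat\theta$, we get
\[
H(1+2u)-\frac u{\widetilde\tau^2}+\frac u{2\tau^2}\le H(1+u)+C\ve^2 .
\]
Hence $\gamma'+\tau^{-2}\le2\widetilde\tau^{-2}$, where $\gamma'=\bar\gamma-C\ve>0$. The inequality between harmonic and arithmetic means gives
\[
2\widetilde\tau^2\le\frac4{\gamma'+\tau^{-2}}\le\frac1{\gamma'}+\tau^2 .
\]
By \eqref{eq:loss}, $\|b(\widehat\theta)-\beta\|^2\le n(1/\gamma'-1)$. The claim follows because $\hb=(\hat\zeta/\tau_0)b(\widehat\theta)$.
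\end{proof}

The oracle enters through the following lemma, proved in Section~\ref{sec:se}.

\begin{lemma}\label{lem:slope}
For $1/2\le t_1<t_2\le2$,
\[
H(t_2)-H(t_1)\ge\frac{t_2-t_1}{2\{t_2+\Risk(\beta,t_2)/n\}}-Cn^{-1/30}.
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:se}]
Section~\ref{sec:ver} shows that Conditions (1)--(3) hold with probability at least $1-C\ve$. Lemma~\ref{lem:slope} with $(t_1,t_2)=(1+u,1+2u)$ gives $1/\bar\gamma-1\le\Risk(\beta,1+2u)/n+C\ve$. This proves the first claim of Theorem~\ref{thm:main}. The exceptional event contributes at most $C\ve n$ to the expectation, since $\|\hb-\beta\|^2\le2\|y\|^2+2Kn$ and $\|y\|^2\sim\tau_0^2\chi^2_n$.

The upper bound in Theorem~\ref{thm:se} follows from $\bar\gamma\ge\gamma_+$ and \eqref{eq:se}. For the lower bound, combine $H(1)-H(1-u)\le u\gamma_-/2$ with Lemma~\ref{lem:slope} and \eqref{eq:se}.
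\end{proof}

\section{State Evolution for an Orbit}\label{sec:se}

In this section $\beta\sim\pi$, so that $\|\beta\|$ is constant, and the noise variance is $t\in[1/2,2]$. In \emph{model $(k,\gamma)$} one observes $k\le n+1$ independent rows $x_i\sim\N(0,I_p/n)$, their responses, and $v=\gamma\beta+\sqrt\gamma Z$. Let $F_k(\gamma)$ be the mutual information between $\beta$ and these data, and let $M_k(\gamma)$ be the Bayes risk. Put
\[
Q_k=\|\beta\|^2-M_k,\qquad A_k(\gamma)=\gamma\|\beta\|^2/2-F_k(\gamma).
\]
Then $F_0=I$ and $F_k'=M_k/2$ \cite{GSV}. So $F_k$ is concave and $A_k$ is convex, with $A_k'=Q_k/2$.

Brackets $\langle\cdot\rangle$ denote averages over independent posterior samples $b,b'$, and $m=\langle b\rangle$. By Bayes' rule, $\beta$ may be exchanged with a posterior sample under $\E\langle\cdot\rangle$. With $X,y$ restricted to the $k$ rows, define
\[
N(v)=\int\exp\{-\|y-Xb\|^2/(2t)+v^\top b\}\,\pi(db).
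\]

\begin{lemma}\label{lem:gibbs}
For $a\ge0$ and $0\le x\le4$, the variance of $\log N(a\beta+xZ)$ is at most $Cn$. If $x>0$, then
\begin{equation}\label{eq:gibbs}
\E\log N(a\beta+xZ)\le-k/2+x^2\|\beta\|^2/2+A_k(a^2/x^2),
\end{equation}
with equality when $a=x^2$.
\end{lemma}

\begin{proof}
Put $v=a\beta+xZ$. By invariance, the law of $\log N(v)$ given $\beta$ does not depend on $\beta$. So we fix $\beta$ and apply the Gaussian Poincar\'e inequality in $(\sqrt nX,w/\sqrt t,Z)$. Let $\nu$ be the probability measure proportional to the integrand of $N(v)$. The squared gradient is at most $Cn+C\int\|y-Xb\|^2d\nu$. This integral can only increase if $\nu$ is replaced by $\nu_0\propto e^{v^\top b}\pi$, because $d\nu/d\nu_0$ is decreasing in $\|y-Xb\|$. As $\nu_0$ is independent of $(X,w)$, the resulting expectation is at most $k(t+4K)$.

For \eqref{eq:gibbs}, take densities of $(y,v)$ given $X$ with respect to Lebesgue measure times $\N(0,x^2I_p)$. The observation $v$ has precision $a^2/x^2$, so its true density has expected logarithm $-\frac k2\log(2\pi et)+A_k(a^2/x^2)$. The function $(2\pi t)^{-k/2}N(v)e^{-x^2\|\beta\|^2/2}$ is also a density, and it is the true one when $a=x^2$. Non-negativity of relative entropy gives the claim.
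\end{proof}

\begin{lemma}\label{lem:overlap}
Let $0<s\le\gamma\le10$ and $Q\in\R$. Put $\gamma_{\pm s}=(\gamma\pm s)^2/\gamma$ and $a_\pm=A_k(\gamma_{\pm s})-A_k(\gamma)\mp sQ$. In model $(k,\gamma)$,
\[
\E\log\langle e^{\pm s(\beta^\top b-Q)}\rangle\le a_\pm,\qquad s\,\E\langle|\beta^\top b-Q|\rangle\le C\sqrt n+(a_+)_++(a_-)_+ .
\]
\end{lemma}

\begin{proof}
Let $Y_\pm=\log\langle e^{\pm s(\beta^\top b-Q)}\rangle=\log N(v\pm s\beta)-\log N(v)\mp sQ$. Lemma~\ref{lem:gibbs} bounds its mean by $a_\pm$ and its variance by $Cn$. By Jensen's inequality, $s\langle|\beta^\top b-Q|\rangle\le\log2+(Y_+)_++(Y_-)_+$.
\end{proof}

We next show that, for most $\gamma$, a new row carries as much information as it would under a Gaussian posterior.

\begin{lemma}\label{lem:row}
For $k\le n$ let $D_k=\frac12\log\{1+M_k/(nt)\}-(F_{k+1}-F_k)$. Then $D_k\ge0$ and $\int_0^{10}D_k(\gamma)\,d\gamma\le Cn^{-1/15}$.
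\end{lemma}

\begin{proof}
Let $\Delta(\gamma)=\E\langle|\beta^\top b-Q_k(\gamma)|\rangle/n\le C$ and $s=n^{-1/4}$. For $\gamma\ge3s$, Lemma~\ref{lem:overlap} and convexity of $A_k$ give
\[
n\Delta(\gamma)\le C\{\sqrt n/s+Q_k(\gamma+3s)-Q_k(\gamma-3s)+sn/\gamma\}.
\]
Since $Q_k$ is monotone and at most $Kn$, we obtain $\int_0^{10}\Delta\le Cn^{-1/4}\log n\le Cn^{-1/5}$. It now suffices to prove $0\le D_k\le C\Delta^{1/3}$.

Let $f$ be the density of $y_{k+1}-x_{k+1}^\top m$ given $x_{k+1}$ and the data of model $(k,\gamma)$. Let $\varphi$ be the $\N(0,T)$ density, where $T=t+M_k/n$. Since $\E\int z^2f=T$, we have $D_k=\E\KL(f\|\varphi)\ge0$. Integrating over $x_{k+1}$,
\[
\sqrt{2\pi}\,\E\!\int(f-\varphi)^2=\E\Big\langle\Big(2t+\frac{\|b-b'\|^2}n\Big)^{-1/2}-2\Big(t+T+\frac{\|b-m\|^2}n\Big)^{-1/2}+(2T)^{-1/2}\Big\rangle\le C\Delta .
\]
The last step holds because $\|b-b'\|^2-2M_k$ and $\|b-m\|^2-M_k$ have $L^1$ norms at most $2n\Delta$ and $3n\Delta$. As $f\le(2\pi t)^{-1/2}$,
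\[
f\log(f/\varphi)-f+\varphi\le|f-\varphi|\{1+\log_+(f/\varphi)\}\le C|f-\varphi|(1+z^2).
\]
Moreover, $\E f$ is a mixture of centered Gaussian densities with bounded variances. Splitting the integral at $|z|=r\ge1$ gives $D_k\le C(r^{5/2}\Delta^{1/2}+r^{-5})$. Optimizing over $r$ completes the proof.
\end{proof}

Write $\omega=n^{-1/30}$ and $c(x)=(tx-1-\log(tx))/2$. The function $c$ is convex.

\begin{proposition}\label{prop:info}
For $k\le n$ and $0\le\gamma\le5$,
\[
\Big|F_k(\gamma)-\min_{x>0}\{I(\gamma+kx/n)+kc(x)\}\Big|\le Cn\omega .
\]
In particular,
\begin{equation}\label{eq:H}
F_n(0)+\tfrac n2\log t+n=nH(t)+O(n\omega).
\end{equation}
\end{proposition}

\begin{proof}
We use that $\frac12\log\{1+M/(nt)\}\le c(x)+xM/(2n)$, with equality at $x=1/(t+M/n)$. Draw $\gamma_k$ uniformly from $[\gamma,\gamma+\omega]$. Replacing $\gamma$ by $\gamma_k$ changes each term of the claim by $O(n\omega)$. For $j=k-1,\dots,0$ set $\gamma_j=\gamma_{j+1}+x_j/n$, with $x_j$ chosen as follows.

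For the upper bound on $F_k$, let each $x_j$ be a minimizing $x$, which can be taken at most $1/t$. Concavity of $F_j$ gives
\[
F_{j+1}(\gamma_{j+1})\le F_j(\gamma_j)+c(x)+\frac x{2n}\{M_j(\gamma_{j+1})-M_j(\gamma_j)\}.
\]
The expression in braces has mean at most $C/\omega$, because $M_j$ is monotone and at most $Kn$. Summing over $j$ gives the bound.

For the lower bound, let $x_j=1/\{t+M_j(\gamma_{j+1})/n\}$. Concavity now gives
\[
F_{j+1}(\gamma_{j+1})\ge F_j(\gamma_j)+c(x_j)-D_j(\gamma_{j+1}).
\]
Each map $\gamma_{j+1}\mapsto\gamma_j$ has slope at least one. So each $\gamma_j$ has density at most $1/\omega$, supported in $[0,10]$, and $\E D_j(\gamma_{j+1})\le C\omega$ by Lemma~\ref{lem:row}. Sum over $j$ and use convexity of $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Work in model $(n+1,0)$ and put $r=\Risk(\beta,t)/n$. The other $n$ rows predict $x_i^\top\beta$ with mean squared error $r$. Combining that prediction linearly with $y_i$ gives error $tr/(t+r)$. The I-MMSE formula \cite{GSV} in the variable $1/t$ therefore yields
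\[
\frac d{dt}\Big\{F_{n+1}(0)+\frac{n+1}2\log t\Big\}\ge\frac{n+1}{2}\Big(\frac1t-\frac{r}{t(t+r)}\Big)=\frac{n+1}{2(t+r)} .
\]
Integrate over $[t_1,t_2]$, and use \eqref{eq:H} and $0\le F_{n+1}-F_n\le C$.
\end{proof}

\section{Verification of the Three Conditions}\label{sec:ver}

\subsection{Condition (1)}
Since $\|y\|^2\sim\tau_0^2\chi_n^2$, this condition fails with probability at most $C/(n\ve^6)\le C\ve$.

\subsection{Condition (2)}

We use Gordon's min-max theorem \cite{Gor}, in the form stated in \cite{TOH}. Let a matrix $W$, vectors $g,Z$ and a scalar $z_0$ have independent standard Gaussian entries. For compact ranges of $\theta$ and $\xi$, and continuous $\psi$, the variable
$\min_\theta\max_\xi\{\xi^\top W\theta+z_0\|\theta\|\|\xi\|+\psi(\theta,\xi)\}$
stochastically dominates
$\min_\theta\max_\xi\{\|\theta\|g^\top\xi+\|\xi\|Z^\top\theta+\psi(\theta,\xi)\}$.

\begin{lemma}\label{lem:gordon}
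Let $S$ be a compact subset of a centered sphere of radius $a$, let $f$ be continuous on $S$, and let $W$ have $n$ rows. Then
\[
\int_{\R^n}\E\sup_{\theta\in S}e^{-\|z-W\theta\|-f(\theta)}\,dz\le C\Big(\frac{2\pi n}e\Big)^{n/2}\E\sup_{\theta\in S}e^{\theta^\top Z-a^2/2-f(\theta)} .
\]
\end{lemma}

\begin{proof}
Let $\xi$ range over the unit sphere and take $\psi=f(\theta)-\xi^\top z$. Applying the decreasing function $e^{-x}$ in Gordon's theorem gives
\[
e^{a^2/2}\,\E\sup_\theta e^{-\|z-W\theta\|-f(\theta)}\le\E e^{-\|z-ag\|}\;\E\sup_\theta e^{\theta^\top Z-f(\theta)} .
\]
Now integrate, using $\int e^{-\|z\|}dz=n!\,\pi^{n/2}/\Gamma(n/2+1)$ and Stirling's formula.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose the noise variance is $t\in[1/2,2]$, and fix $\zeta\ge1/2$. With probability at least $1-C/(n\ve^4)$,
\[
\min_{\theta\in\Theta}\C_\zeta(\theta)\ge nH(t)-C\ve^2n .
\]
\end{lemma}

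\begin{proof}
The law of the minimum is the same for all signals in an orbit, so we may take $\beta\sim\pi$. Let $P(y|X)$ be the conditional density of $y$. By Lemma~\ref{lem:gibbs} and \eqref{eq:H}, $-\log P(y|X)$ has variance at most $Cn$ and mean $nH(t)+\frac n2\log(2\pi/e)+O(n\omega)$.

Cover $\Theta$ by the shells $\Theta_i=\{\theta\in\Theta:i-1\le\|\theta\|^2\le i\}$, with $1\le i\le7n/\ve^2$. For $\theta\in\Theta_i$, append the coordinate $(i-\|\theta\|^2)^{1/2}$ to get a vector $\bar\theta$ of norm $\sqrt i$. Append an independent standard Gaussian column $g_0$ to $\sqrt nX$ to get $W$. Define
\[
\C^i(\theta)=\big\|\sqrt{n+i}\,y/\zeta-W\bar\theta\big\|+n\log\zeta-\tfrac n2\log(1+i/n)+\Omega(\theta).
\]
Then $|\C^i-\C_\zeta|\le\|g_0\|+2\|y\|/\sqrt n+1$ on $\Theta_i$. Apply Lemma~\ref{lem:gordon} with $z=\sqrt{n+i}\,y/\zeta$ and $f=\Omega$. Since $i/2+\Omega\ge\Lambda$ on $\Theta_i$, and the appended coordinate is at most one,
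\[
\E\frac{\sup_{\Theta_i}e^{-\C^i}}{P(y|X)}=\int\E\sup_{\Theta_i}e^{-\C^i}\,dy\le C(2\pi/e)^{n/2}e^{\Comp(3n/\ve^2)} .
\]
Sum over $i$, and use Markov's inequality and (A5). With probability at least $1-e^{-\ve^2n}$,
\[
\min_i\min_{\Theta_i}\C^i\ge-\log P(y|X)-\tfrac n2\log(2\pi/e)-C\ve^2n .
\]
Chebyshev's inequality finishes the proof, as $\omega\le\ve^2$.
\end{proof}

To obtain Condition (2), we observe that a vector $b$ with a given overlap has the same residual in a whole family of models. Write $\beta=\sqrt n\rho\,e$ with $\|e\|=1$, and put $g=\sqrt nXe$. For $b=b(\theta)=\sqrt n\,xe+b_\perp$ with $b_\perp\perp e$, we have $|x|\le\tau_0$, $\widetilde\tau^2=\tau_0^2-\rho x$ and
\[
y-Xb=(\rho-x)g+w-Xb_\perp .
\]
Fix a point $x_0$ of an $\ve^3$-net of $[-\tau_0,\tau_0]$, and consider the equation
\[
(a\rho-x_0)^2+a^2(1+2u)=(\rho-x_0)^2+1 .
\]
At $a=1$ the left side exceeds the right by $2u$, and its derivative is $2(\tau_0^2-\rho x_0)+4u\ge1$. So there is a solution $a=1-u/(\tau_0^2-\rho x_0)+O(\ve^2)$. A planar rotation of $(g,w)$ then gives independent standard Gaussian vectors $(g',w')$ with
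\[
(a\rho-x_0)g'+a\sqrt{1+2u}\,w'=(\rho-x_0)g+w .
\]
Set $X'=X+(g'-g)e^\top/\sqrt n$ and $y'=X'\beta+\sqrt{1+2u}\,w'$. These data follow model \eqref{eq:model} with noise variance $1+2u$, and
\[
(ay'-X'b)-(y-Xb)=(x_0-x)(g'-g).
\]
Let $\C'$ be the cost \eqref{eq:cost} built from $(X',y')$. Recall that the first term of $\C_{\tau_0}$ is $\sqrt n\|y-Xb\|/\tau$ and that $1/\tau\le C/\ve$. Outside an exponentially unlikely event, $\|g\|+\|w\|\le3\sqrt n$. Then every $\theta\in\Theta$ with $|x-x_0|\le\ve^3$ satisfies
\[
\C_{\tau_0}(\theta)\ge\C'_{\tau_0/a}(\theta)+n\log a-C\ve^2n\ge\C'_{\tau_0/a}(\theta)-nu/\widetilde\tau^2(\theta)-C\ve^2n .
\]
Apply Lemma~\ref{lem:lower} to $\C'$ and take a union bound over the net. Condition (2) fails with probability at most $C/(n\ve^7)\le C\ve$.

\subsection{Condition (3)}

We need a vector that is distributed like a posterior mean in the sequence model and also fits the regression data. It is only a witness for the minimum, so it may depend on $\beta$ and on extra randomness.

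\begin{proposition}\label{prop:point}
Let $\beta\sim\pi$, and let $w$ have variance $t\in[1,2]$. Let $\gamma_*$ minimize $\Phi_t$, and put $M_*=\mmse(\gamma_*)$ and $Q_*=\|\beta\|^2-M_*$. There is a random vector $b^\circ$ such that, with $r=y-Xb^\circ$, each of
\begin{gather*}
\|r\|^2-nt^2\gamma_*,\qquad r^\top w-nt^2\gamma_*,\qquad r^\top X\beta-nt(1-t\gamma_*),\\
\|b^\circ\|^2-Q_*,\qquad\big(\Lambda(\sqrt{\gamma_*}\,b^\circ)-I(\gamma_*)-\gamma_*\|\beta\|^2/2\big)_+
\end{gather*}
has $L^1$ norm at most $Cn^{1-1/780}$.
\end{proposition}

\begin{proof}
Put $\alpha=n^{-1/390}$, so that $\omega=\alpha^{13}$. Let $\ell=\lceil n\alpha^7\rceil$, $L=\lfloor(1-\alpha)n/\ell\rfloor$, $h=\gamma_*\ell/n$ and $\gamma^k=(1-k/n)\gamma_*$.

\emph{Step 1: concentration along a line of models.} Let $k\le(1-\alpha)n$, and let $\gamma=(1-k/n)x'$ with $|x'-\gamma_*|\le\gamma_*/2$. For every $x>0$, convexity of $c$ and minimality of $\gamma_*$ give
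\[
I(\gamma+kx/n)+kc(x)+(n-k)c(x')\ge I(\gamma_*)+nc(\gamma_*).
\]
Apply Proposition~\ref{prop:info} at $\gamma$, and at $\gamma^k$ with $x=\gamma_*$. This gives
\[
F_k(\gamma)\ge F_k(\gamma^k)-(n-k)\{c(x')-c(\gamma_*)\}-Cn\omega .
\]
By \eqref{eq:se}, $-nc'(\gamma_*)=M_*/2$. A Taylor expansion of $c$ now yields
\begin{equation}\label{eq:line}
\big|A_k(\gamma)-A_k(\gamma^k)-(\gamma-\gamma^k)Q_*/2\big|\le Cn\{(\gamma-\gamma^k)^2/\alpha+\alpha^{13}\}\qquad\text{for }|\gamma-\gamma^k|\le\gamma^k/2 .
\end{equation}
Here the expansion gives the upper bound. The lower bound follows from the upper bound at $2\gamma^k-\gamma$ and convexity of $A_k$.

Suppose $|\gamma-\gamma^k|\le h$. Lemma~\ref{lem:overlap} with $s=\alpha^7$ and \eqref{eq:line} show that $\E\langle|\beta^\top b-Q_*|\rangle\le Cn\alpha^6$ in model $(k,\gamma)$. By Jensen's inequality,
\begin{equation}\label{eq:conc}
\E|\beta^\top m-Q_*|+\E\big|\|m\|^2-Q_*\big|+\E\big|\|\beta-m\|^2-M_*\big|\le Cn\alpha^6 .
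\end{equation}
Taking $s=\alpha^2$ instead, we get in model $(k,\gamma^k)$ that
\begin{equation}\label{eq:mgf}
\E\log\langle e^{\alpha^2(\beta^\top b-Q_*)}\rangle\le Cn\alpha^3 .
\end{equation}

\emph{Step 2: trading rows for a sequence observation.} Split the first $L\ell$ rows into blocks $(X_j,y_j)$, $1\le j\le L$, each of size $\ell$. Let $Z_0,Z_j'\in\R^p$ and $g_j\in\R^\ell$ be independent standard Gaussian vectors. Start from $v_L=\gamma^{L\ell}\beta+(\gamma^{L\ell})^{1/2}Z_0$. For $j=L,\dots,1$, let $m_j$ be the posterior mean of model $((j-1)\ell,\gamma^{j\ell})$, evaluated at blocks $1,\dots,j-1$ and $v_j$. Then define
\begin{gather*}
d_j=\beta-m_j,\qquad s_j^2=t+\|d_j\|^2/n,\qquad e_j=y_j-X_jm_j,\qquad \bar e_j=e_j/\|e_j\|,\\
W_j=\sqrt nX_j-\frac{(e_j-s_jg_j)d_j^\top}{\sqrt n\,s_j^2},\qquad Z_j=W_j^\top\bar e_j,\\
v_{j-1}=v_j+h\beta+\sqrt{(1-\alpha^3)h}\,Z_j+\sqrt{\alpha^3h}\,Z_j' .
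\end{gather*}

We claim that $Z_0$ and $(Z_i,Z_i')_{i>j}$ are independent standard Gaussian vectors, independent of $\beta$ and of blocks $1,\dots,j$. This is clear for $j=L$. Assume it for $j$, and let $\mathcal F_j$ be generated by these vectors, $\beta$ and blocks $1,\dots,j-1$. Given $\mathcal F_j$, we have $e_j=X_jd_j+w_j\sim\N(0,s_j^2I_\ell)$. Given also $e_j$, the rows of $\sqrt nX_j$ are independent Gaussian vectors, with means $(e_j)_i\,d_j/(\sqrt ns_j^2)$ and covariance $I_p-d_jd_j^\top/(ns_j^2)$. The definition of $W_j$ removes the mean and restores the missing variance. So $W_j$ is a standard Gaussian matrix independent of $(\mathcal F_j,e_j)$, and the claim holds for $j-1$.

Thus each $m_j$ is a true posterior mean, and it obeys \eqref{eq:conc}. Also $v_0=\gamma_*\beta+\sqrt{\gamma_*}\bar Z$, where $\bar Z$ is standard Gaussian and independent of $\beta$. We set $b^\circ=\E[\beta|v_0]$. It obeys \eqref{eq:conc} as well, which proves the claim about $\|b^\circ\|^2$.

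\emph{Step 3: each $m_j$ is close to $b^\circ$.} Put $a_j=(\|e_j\|-s_jg_j^\top\bar e_j)/(\sqrt ns_j^2)$ and $\xi_j=h-\sqrt{(1-\alpha^3)h}\,a_j$. The recursion can be rewritten as
\[
v_{j-1}=v_j+hm_j+\sqrt{(1-\alpha^3)hn}\,X_j^\top\bar e_j+V_j,\qquad V_j=\xi_jd_j+\sqrt{\alpha^3h}\,Z_j' .
\]
Let $\mathcal D$ consist of the $L$ blocks and $v_L$, and let $V=(V_1,\dots,V_L)$. The display shows that $b^\circ$ and all the $m_j$ are functions of $(\mathcal D,V)$.

By \eqref{eq:conc} and \eqref{eq:se}, $\E(s_j^2-1/\gamma_*)^2\le C\alpha^6$. Hence $\E(a_j-\sqrt h)^2\le Ch\alpha^6$ and $\E\xi_j^2\le Ch^2\alpha^6$. Apply the chain rule in the order $j=L,\dots,1$, and compare each $V_j$ with $\N(0,\alpha^3hI_p)$. This gives
\[
I(\beta;V\mid\mathcal D)\le\sum_{j=1}^L\frac{\E\,\xi_j^2\|d_j\|^2}{2\alpha^3h}\le Cn\alpha^3 .
\]
Let $\mu$ and $\bar\mu$ be the posteriors given $\mathcal D$ and $(\mathcal D,V)$, and let $\bar m$ be the mean of $\bar\mu$. The Donsker--Varadhan inequality gives
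\[
\alpha^2(\beta^\top\bar m-Q_*)\le\KL(\bar\mu\|\mu)+\log\int e^{\alpha^2(\beta^\top b-Q_*)}\mu(db).
\]
Taking expectations and using \eqref{eq:mgf}, we get $\E\beta^\top\bar m\le Q_*+Cn\alpha$. Equivalently, $\E\|\beta-\bar m\|^2\ge M_*-Cn\alpha$. But $b^\circ$ and $m_j$ have risk at most $M_*+Cn\alpha^6$. By Pythagoras' theorem both are close to $\bar m$, and so
\begin{equation}\label{eq:close}
\E\|b^\circ-m_j\|^2\le Cn\alpha .
\end{equation}

\emph{Step 4: the penalty.} The function $f(x)=\log\int e^{(\gamma_*\beta+x\bar Z)^\top b}\pi(db)$ is convex, and $f'(x_*)=\bar Z^\top b^\circ$ at $x_*=\sqrt{\gamma_*}$. By \eqref{eq:gibbs} and \eqref{eq:line} with $k=0$,
\[
\E f(x_*\pm\alpha^7)-\E f(x_*)\le\pm\alpha^7x_*M_*+Cn\alpha^{13}.
\]
Each of these values of $f$ has variance at most $Cn$. Bounding $f'(x_*)$ by the two difference quotients gives
\begin{equation}\label{eq:stein}
\E(\bar Z^\top b^\circ-\sqrt{\gamma_*}M_*)^2\le Cn^2\alpha^{12}.
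\end{equation}
Let $\mu_0$ be the posterior given $v_0$. Then $\KL(\mu_0\|\pi)=\gamma_*\beta^\top b^\circ+x_*\bar Z^\top b^\circ-f(x_*)$ has mean $I(\gamma_*)$. By \eqref{eq:conc} and \eqref{eq:stein}, it is within $Cn\alpha^6$ of that mean in $L^1$. Since $\pi$ is invariant, the Donsker--Varadhan inequality gives, for every $g\in\G$ and $z\in\R^p$,
\[
x_*z^\top gb^\circ\le\KL(\mu_0\|\pi)+\log\int e^{x_*z^\top b}\pi(db).
\]
Maximize over $g$, exponentiate, and average over a standard Gaussian $z$. The result is $\Lambda(x_*b^\circ)\le\KL(\mu_0\|\pi)+\gamma_*\|\beta\|^2/2$, which proves the claim about $\Lambda$.

\emph{Step 5: the residual.} Put $q_j=b^\circ-m_j$ and $W_j^\perp=(I_\ell-\bar e_j\bar e_j^\top)W_j$. By the definition of $W_j$,
\[
y_j-X_jb^\circ=\Big(\|e_j\|-\frac{Z_j^\top q_j}{\sqrt n}\Big)\bar e_j-\frac{W_j^\perp q_j}{\sqrt n}-\frac{d_j^\top q_j}{ns_j^2}(e_j-s_jg_j).
\]
The vector $q_j$ is a function of $\mathcal F_j$, $Z_j$, $(Z_i')_{i\le j}$ and $(g_i)_{i<j}$. Given $e_j$, the matrix $W_j^\perp$ is independent of all of these. By \eqref{eq:close}, the second term has mean square at most $C\ell\alpha$. So does the third, because $\|q_j\|^2\le Cn$ and $\E(\|e_j-s_jg_j\|^2-C\ell)_+\le C$.

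For the first term, $Z_j$ is independent of $m_j$, and $Z_j-\{(1-\alpha^3)h/\gamma_*\}^{1/2}\bar Z$ is independent of $b^\circ$. Together with \eqref{eq:stein} and \eqref{eq:conc}, this gives
\[
\E(Z_j^\top q_j-\sqrt hM_*)^2\le Cn\ell\alpha^6,\qquad \E\big(\|e_j\|-\sqrt{\ell/\gamma_*}\big)^2\le C\ell\alpha^6 .
\]
By \eqref{eq:se}, $\sqrt hM_*/\sqrt n=(1-t\gamma_*)\sqrt{\ell/\gamma_*}$. Therefore $\E\|y_j-X_jb^\circ-t\gamma_*e_j\|^2\le C\ell\alpha$.

Let $\mathbf e=(e_1,\dots,e_L,0)\in\R^n$. There are at most $2\alpha n$ unused rows, and their design and noise entries are independent of $(\beta,b^\circ)$. Hence
\[
\E\|r-t\gamma_*\mathbf e\|^2\le Cn\alpha .
\]
Given $\mathcal F_j$, the rows of $(e_j,w_j,X_j\beta)$ are i.i.d.\ Gaussian. By \eqref{eq:conc}, the quantities $\|\mathbf e\|^2$, $\mathbf e^\top w$ and $\mathbf e^\top X\beta$ are then within $Cn\alpha$ in $L^1$ of $n/\gamma_*$, $nt$ and $M_*$. The three claims about $r$ follow by Cauchy--Schwarz, with error $Cn\sqrt\alpha$.
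\end{proof}

We can now verify Condition (3). Its probability is constant on the orbit, so take $\beta\sim\pi$. Let $t=1+u$ and $\gamma=\gamma_*$. Apply Proposition~\ref{prop:point} to the response $X\beta+\sqrt t\,w$, where $w$ again has unit variance. By (A4), $n^{-1/780}\le\ve^3$. So with probability at least $1-C\ve$, all five errors are at most $\ve^2n$ and $\|X\beta\|^2+\|w\|^2\le Cn$.

Put $\theta^\circ=\sqrt\gamma\,b^\circ$. By \eqref{eq:se},
\[
n+\|\theta^\circ\|^2=n\gamma\tau_0^2(1+\ve)+O(\ve^2n).
\]
Next, $\sqrt{1+\ve}\,y-Xb^\circ=r+(\sqrt{1+\ve}-1)X\beta+(\sqrt{1+\ve}-\sqrt t)w$ has squared norm $n\{t^2\gamma+\ve-u\gamma+O(\ve^2)\}$. Up to errors $O(\ve^2n)$, we therefore have
\begin{align*}
\big\|\sqrt{n+\|\theta^\circ\|^2}\,y/\tau_0-\sqrt nX\theta^\circ\big\|&=nt\gamma+\tfrac n2(\ve-u\gamma),\\
n\log\tau_0-\tfrac n2\log(1+\|\theta^\circ\|^2/n)&=-\tfrac n2\log\gamma-\tfrac n2\ve,\\
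\Omega(\theta^\circ)&\le I(\gamma)+\tfrac n2(1-t\gamma),\\
\tfrac\ve2\|\theta^\circ\|^2&=\tfrac n2(u\gamma-\ve).
\end{align*}
The right sides add up to $n\Phi_t(\gamma)-n\ve/2=n\{H(1+u)-\ve/2\}$. This is Condition (3), and it completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:se}.

\section{Discussion and Future Work}\label{sec:disc}

Once convexity is given up, a sorted penalty can adapt to the whole profile of the signal, and to the noise level, at no first-order cost. The only modelling choice in \eqref{eq:est} is the symmetry group.

The result is statistical. We give no efficient way to solve \eqref{eq:est}, and none is expected in the hard phase, where AMP is conjectured to be optimal among polynomial-time methods \cite{BKMMZ}. Whether reweighted sorted $\ell_1$ iterations find a near-minimizer outside that phase is open. The exponent in (A4) is an artifact of the proof, so the bound gives no guidance at practical sample sizes. The remainder is also additive. When the oracle risk is $o(n\sigma^2)$, Theorem~\ref{thm:main} gives consistency but does not recover the sharp constant of \cite{SC}. A multiplicative oracle inequality, valid for unbounded signal-to-noise ratios, would join the two regimes. Finally, the proofs use Gaussianity of the design and the noise throughout.

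\appendix

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

The function $h_\theta$ is $\|\theta\|$-Lipschitz. By the Gaussian log-Sobolev inequality and Herbst's argument \cite{Led}, $\Lambda(s\theta)/s-s\|\theta\|^2/2$ is non-increasing in $s>0$. Since $\Lambda(\theta)\ge\|\theta\|^2/2$, it follows that
\begin{equation}\label{eq:herbst}
\Lambda(s\theta)\le s^2\Lambda(\theta)\qquad\text{for }s\ge1 .
\end{equation}

In cases (a), (c) and (d), let $s_1(\theta)\ge\dots\ge s_d(\theta)\ge0$ be the sorted magnitudes, block norms or singular values. Put $s_{d+1}=0$ and $S_k=s_1+\dots+s_k$. The rearrangement inequality, or von Neumann's trace inequality, gives
\begin{equation}\label{eq:abel}
h_\theta(z)=\sum_ks_k(\theta)s_k(z)=\sum_kS_k(\theta)\{s_k(z)-s_{k+1}(z)\}.
\end{equation}
As $S_k$ is non-decreasing and $S_k/k$ is non-increasing, $\log S_k$ is a $1$-Lipschitz function of $\log k$ when $\theta\ne0$.

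In case (b), the component $a$ of $\theta$ along the constant unit vector adds $a^2/2$ to $\Lambda$. It contributes at most the independent factor $\E\sup_{a^2\le2r}e^{aZ_1-a^2/2}\le1+2\sqrt r$ to $e^{\Comp(r)}$. So we may take $\theta$ to be centered. Then \eqref{eq:abel} holds with $s_k$ the sorted entries, the last sum being over $k<p$. The sequence $S_k$ is concave and vanishes at $0$ and $p$. Hence $\log S_k$ is a $1$-Lipschitz function of $\log\{k/(p-k)\}$.

In every case, vectors with $\|\theta\|\le p^{-1/2}$ contribute at most $\E e^{\|Z\|/\sqrt p}\le C$. All other $\theta$ with $\Lambda(\theta)\le r$ have $p^{-3/2}/2\le S_1\le\sqrt{2r}$. Fix $\eta\in(0,1]$, and use the standard covering of Lipschitz functions on an interval of length $2\log p$. It partitions these $\theta$ into at most $C\eta^{-1}\log(pr)\,e^{C\log p/\eta}$ cells, on each of which every $\log S_k$ varies by at most $\eta$.

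If $\theta_0$ belongs to a cell, then \eqref{eq:abel} gives $e^{-\eta}h_{\theta_0}\le h_\theta\le e^\eta h_{\theta_0}$ throughout that cell. By \eqref{eq:herbst}, the cell contributes at most
\[
\exp\{\Lambda(e^\eta\theta_0)-\Lambda(e^{-\eta}\theta_0)\}\le\exp\{(e^{2\eta}-e^{-2\eta})r\}.
\]
All constants here are universal. Taking $\eta=\sqrt{\log p/r}$ proves the proposition. \qed

\section{Proofs of Corollaries~\ref{cor:iid} and~\ref{cor:sparse}}\label{app:cor}

The functions $I(\gamma)/n$ are uniformly Lipschitz, and by \eqref{eq:se} the minimizers $\gamma_\pm$ stay in a compact subset of $(0,\infty)$. So if $I(\gamma)/n$ converges pointwise and the limiting potential has a unique minimizer $\gamma_*$, then $\gamma_\pm\to\gamma_*$ and $\mmse(\gamma_\pm)/n\to1/\gamma_*-\sigma^2$.

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Condition on the orbit of $\beta$, given which $\beta\sim\pi$. The empirical law of $\beta$ converges in probability to the law of $B$ in quadratic Wasserstein distance. Matching entries in sorted order therefore couples $\pi$ with an i.i.d.\ vector $\beta'$ so that $D^2=\gamma\E\|\beta-\beta'\|^2=o(p)$.

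The negative log-density of a random vector plus standard Gaussian noise has Hessian at most $I_p$ and mean squared gradient at most $p$. As in \cite{PW}, the entropies of $\sqrt\gamma\beta+Z$ and $\sqrt\gamma\beta'+Z$ then differ by at most $\sqrt pD+D^2/2$. Hence $I(\gamma)/n\to\delta^{-1}I(B;\sqrt\gamma B+Z_1)$.

By Theorem~\ref{thm:se}, $\|\hb-\beta\|^2/n$ is at most $\tau_*^2-\sigma^2+o(1)$ with probability tending to one, and its conditional mean is at least $\tau_*^2-\sigma^2-o(1)$. It is conditionally uniformly integrable because $\|\hb\|\le\|y\|$, so it converges in probability. The minimizer is unique wherever the concave limit of $H$ is differentiable, which excludes only countably many $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Take $\sigma=1$, and let $a$ be the common magnitude. The entropy of $\pi$ and the sum of its marginal entropies both equal $(1+o(1))k\log(p/k)$. Therefore
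\[
pI(\beta_1;v_1)-o(n)\le I(\gamma)\le n\min\{\gamma\rho^2/2,\kappa\}+o(n).
\]
Suppose $\gamma\rho^2<2\kappa$. Given $\beta_1\ne0$, the posterior odds of that event based on $v_1$ are at most $\frac k{p-k}\exp\{\gamma a^2/2+\sqrt\gamma\,a|Z_1|\}$, which tends to zero in probability. So the scalar Bayes risk is $(1-o(1))a^2k/p$. Integrating in $\gamma$ and using monotonicity of $I$ gives $I(\gamma)/n\to\min\{\gamma\rho^2/2,\kappa\}$ for all $\gamma$.

The limiting potential is thus the minimum of two strictly convex functions. Their minimum values are $1+\kappa$, at $\gamma=1$, and $1+\frac12\log(1+\rho^2)$, at $\gamma=1/(1+\rho^2)$. Both claims now follow from Theorem~\ref{thm:se}. Note that $k\to\infty$ forces $\log p=o(n)$, so \eqref{eq:eps} allows $\ve\to0$.
\end{proof}

\end{document}
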